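# Calibration and Swap Regret for Vector-Valued Properties and the Price of their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor of a property $\Gamma$ is calibrated if the outcomes which follow the forecast $\gamma$ have property value $\gamma$. Derr, Finocchiaro and Williamson showed that, for regular real-valued properties, calibration error $\alpha$ is equivalent to swap regret of order $\alpha^2$. We determine how far this extends to vector-valued properties. The answer depends on the *depth* $h$, the length of the longest chain of coordinates each of which enters the definition of the next. For every regular, non-degenerate property of finite depth, the best possible rate is of order $\alpha^{2^h}$. The impossibility holds for every bounded loss which never prefers a forecast with error above $\alpha$ to the correct one. The loss may be discontinuous, inconsistent and tuned to $\alpha$. Mean-conditioned moments of order at least three have rate $\alpha^4$, and the first $d$ thresholds of an optimal stopping problem have rate $\alpha^{2^d}$. If every coordinate depends on another one, no rate remains: below a fixed accuracy, every such loss gives zero swap regret to forecasts with constant calibration error.

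## 1 Introduction

Calibration and swap regret are two ways to audit a forecaster. The first compares a forecast with a summary of the outcomes which followed it. The second asks whether a different forecast would have incurred less loss on those outcomes. For means the two agree, since the swap regret of the squared loss is the squared calibration error (DeGroot and Fienberg, 1983; Gopalan et al., 2023).

Derr et al. (2025, Section 5.2) extend this agreement to every real-valued property with a regular identification function. They construct a loss whose swap regret lies between $\frac N2\alpha^2$ and $\frac M2\alpha^2$, where $\alpha$ is the calibration error. This lets them express their account of calibration as *self-realization* in the language of losses.

Their definition of calibration also covers vector-valued properties. Many of those are built in stages: first a mean, then a moment around that mean, and so on. We therefore ask: **How accurately can a swap regret express the self-realization of a vector-valued property?**

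Such a property need not be elicitable, so an exact equivalence can fail. But calibration is rarely exact, and one may hope that a slightly inconsistent loss does almost as well. We allow all such losses and find the optimal rate.

Our contributions are the following.

1. For every regular property of finite depth $h$, we give a loss under which calibrated predictors have swap regret at most $\beta$, while swap regret at most $\beta$ implies calibration error $O(\beta^{1/2^h})$ (Proposition 1).
2. No loss does better, for any non-degenerate property. We also find the full trade-off when the two regret levels differ (Proposition 2).
3. The same exponent is forced by a weaker requirement, namely that the loss never prefers an $\alpha$-miscalibrated forecast to the calibrated one (Proposition 3).
4. With feedback between all coordinates, every loss which meets this requirement for a small fixed $\alpha$ is blind on an open set of forecasts (Proposition 4). Two coordinates and five outcomes suffice.
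5. For smooth mean-conditioned expectations, the rate is either $\alpha^2$ or $\alpha^4$, and we characterize the two cases (Proposition 5).

The closest earlier results concern exact elicitation. Frongillo and Kash (2015) show that convex level sets do not make a vector-valued property elicitable. Fissler and Hoga (2024) prove non-elicitability of two-stage systemic risk measures and use lexicographically ordered scores instead. Jia (2026) shows that an identifiable, elicitable report which determines the $n$-th central moment needs $n$ coordinates. These results do not say how well an inconsistent loss can do. On the positive side, Jung et al. (2021) and Noarov and Roth (2023) calibrate two-stage properties without a joint loss, and Hu et al. (2026) use swap regret as the calibration error of elicitable properties. We know of no earlier sharp rate for a non-elicitable property.

Several of our tools are classical. Our loss is a weighted sum of the integrated identification functions of Steinwart et al. (2014), a scalar version of a lexicographic score. Deriving restrictions on losses from the symmetry of mixed derivatives goes back to Osband (1985); see also Fissler and Ziegel (2016). We make that idea quantitative for arbitrary losses with the cutoff argument behind Caccioppoli's inequality. The repeated square roots resemble those in Sturm's (2000) error bounds for linear matrix inequalities.

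## 2 An Exemplary Forecasting Problem

A seller receives independent offers from a distribution $P$ on $[0,1]$ and must accept or reject each at once. With $j$ offers still to come, her optimal expected revenue is $\Gamma_j(P)$, where (Moser, 1956)
$$\Gamma_1(P)=\mathbb E_P[Y],\qquad \Gamma_{j+1}(P)=\mathbb E_P[\max\{Y,\Gamma_j(P)\}].$$
These numbers are also her reservation prices. A platform forecasts $(\Gamma_1,\dots,\Gamma_d)$ for each item, and an auditor observes one offer per item.

To check calibration, the auditor averages the residuals $\gamma_1-Y$ and $\gamma_{j+1}-\max\{Y,\gamma_j\}$ over the items with forecast $\gamma$. Suppose she prefers a loss, and for $d=2$ tries
$$(\gamma_1-y)^2+\lambda\,(\gamma_2-\max\{y,\gamma_1\})^2.$$
The platform can now profit from overstating $\gamma_1$, since this lowers the variance of $\max\{Y,\gamma_1\}$. The best overstatement gains an amount of order $\lambda^2$. An error $\alpha$ in $\gamma_2$ costs about $\lambda\alpha^2$. For the cost to outweigh the gain, she needs $\lambda\lesssim\alpha^2$. The error then shows up as a regret of order only $\alpha^4$. With a third price the same reasoning gives $\alpha^8$.

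This is a heuristic about one family of losses. We prove below that no loss improves on it.

## 3 Formal Setup

**Calibration and swap regret.** Let $\mathcal P$ be a convex set of distributions on an outcome set $\mathcal Y$. Let $\Gamma\colon\mathcal P\to I$ be a property with values in a compact box $I\subset\mathbb R^d$, and let $\mathcal R=\operatorname{im}\Gamma$. A *loss* is a function $\ell\colon\mathcal Y\times\mathcal R\to[0,1]$ which is measurable in its first argument. We abbreviate $\mathbb E_{Y\sim P}[\ell(Y,\gamma)]$ by $\ell(P,\gamma)$, and likewise for other functions. Put
$$\operatorname{err}(P,\gamma)=\|\gamma-\Gamma(P)\|_\infty,\qquad \operatorname{reg}(P,\gamma)=\ell(P,\gamma)-\inf_{\gamma'\in\mathcal R}\ell(P,\gamma').$$
If $P$ is the distribution of $Y$ given $f(X)=\gamma$, these are the calibration error and the swap regret of the predictor $f$ at the forecast $\gamma$, as defined by Derr et al. (2025). Constant predictors realize every pair $(P,\gamma)$. Statements about all predictors are therefore statements about all such pairs.

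**Definition 1 (Bridge).** Let $0\le\varepsilon\le\beta$ and $\alpha,\beta>0$. A loss is an *$(\varepsilon,\beta,\alpha)$-bridge* if for all $P$ and $\gamma$,
$$\operatorname{err}(P,\gamma)=0\ \Rightarrow\ \operatorname{reg}(P,\gamma)\le\varepsilon,\qquad \operatorname{reg}(P,\gamma)\le\beta\ \Rightarrow\ \operatorname{err}(P,\gamma)\le\alpha.$$

In these terms, Derr et al. give $(0,\beta,O(\sqrt\beta))$-bridges for $d=1$. The next definition keeps only a minimal consequence of being a bridge.

**Definition 2 (Faithful Loss and Detection Threshold).** A loss is *$\alpha$-faithful* if $\ell(P,\Gamma(P))\le\ell(P,\gamma)$ whenever $\operatorname{err}(P,\gamma)>\alpha$. Its *detection threshold* at $P$ is
$$\tau_\alpha(P)=\inf\{\operatorname{reg}(P,\gamma):\operatorname{err}(P,\gamma)>\alpha\}.$$

Every $(\varepsilon,\beta,\alpha)$-bridge is $\alpha$-faithful and has $\tau_\alpha\ge\beta$.

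**Properties.** Fix a directed graph on $\{1,\dots,d\}$ without self-loops. An edge $i\to j$ means that $\gamma_i$ may enter the definition of $\gamma_j$, and we call $i$ a *parent* of $j$. Write $\gamma^{j\leftarrow t}$ for $\gamma$ with its $j$-th coordinate replaced by $t$.

**Definition 3 (Regular Property and Depth).** $\Gamma$ is *regular* if there are a bounded measurable $V\colon\mathcal Y\times I\to\mathbb R^d$ with $V(P,\Gamma(P))=0$, and constants $N,M>0$ and $K\ge0$, such that for all $P$ and $j$:

- **(R1)** $N\le V_j(P,\Gamma(P)^{j\leftarrow t})/(t-\Gamma_j(P))\le M$ for $t\ne\Gamma_j(P)$;
- **(R2)** $|V_j(P,\gamma)-V_j(P,\gamma')|\le K\max_{i\to j}|\gamma_i-\gamma_i'|$ whenever $\gamma_j=\gamma'_j$, where an empty maximum is zero;
- **(R3)** $K<N$ if the graph has a directed cycle.

The *depth* $h_j$ of $j$ is the supremum of the number of vertices, counted with repetition, on a directed walk ending in $j$. We put
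$$h=\max_jh_j,\qquad \theta=1-2^{1-h}.$$
Thus $h=\infty$ and $\theta=1$ exactly if the graph has a directed cycle.

Condition (R1) asks each coordinate of $V$ to be oriented, locally non-constant and locally Lipschitz in the sense of Derr et al. With $z=\gamma-\Gamma(P)$, conditions (R1) and (R2) give
$$N|z_j|-K\max_{i\to j}|z_i|\ \le\ |V_j(P,\gamma)|\ \le\ (M+K)\|z\|_\infty.\tag{1}$$
By induction on the depth, or by (R3), $\|V(P,\gamma)\|_\infty$ is within constant factors of $\operatorname{err}(P,\gamma)$. Identification functions thus measure calibration error at a linear rate at every depth.

The lower bounds require that the edges of the graph carry real dependence.

**Definition 4 (Non-Degenerate Property).** A regular $\Gamma$ is *non-degenerate* if there are an affine map $p\mapsto P_p$ from an open ball $U\subset\mathbb R^n$ into $\mathcal P$, called a *chart*, and an open set $O\subset I$ containing all $\Gamma(P_p)$, with the following properties. The functions
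$$V_j(P_p,\gamma)=c_j(\gamma)+\langle u_j(\gamma),p\rangle$$
are $C^2$ on $U\times O$. With $u_{jk}=\partial u_j/\partial\gamma_k$, at every $\gamma\in O$:

- the vectors $u_1,\dots,u_d$ are linearly independent;
- for every edge $i\to j$, the vector $u_{ji}$ lies outside the span of all $u_l$ and all $u_{lk}$ with $(l,k)\ne(j,i)$.

For nested expectations, $V_j(y,\gamma)$ is $\gamma_j$ minus a function of $y$ and the parents of $j$. Then $u_{lk}=0$ unless $k\to l$. In this case it suffices that, on a $C^2$ chart, the $u_j$ and the edge vectors $u_{ji}$ are linearly independent at one distribution.

Constants $c,C>0$ may change from line to line. They depend on $\Gamma$, $V$ and the chart, but never on the loss or on $\alpha,\beta,\varepsilon$. We read $0^0$ as $1$.

## 4 $\Gamma$-Calibration is Approximately Equivalent to Low Swap Regret

We apply the scalar construction to each coordinate and give deeper coordinates smaller weights.

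**Proposition 1 (Bridges at Finite Depth).** *Let $\Gamma$ be regular with $h<\infty$. For every $\varepsilon\in(0,1]$ there is a loss such that, for all $P$ and $\gamma$,*
$$c\,\varepsilon^\theta\operatorname{err}(P,\gamma)^2-\varepsilon\ \le\ \ell(P,\gamma)-\ell(P,\Gamma(P))\ \le\ C\operatorname{err}(P,\gamma)^2+\varepsilon.\tag{2}$$
*This loss is an $(\varepsilon,\beta,C\sqrt{\beta/\varepsilon^\theta})$-bridge for every $\beta\ge\varepsilon$.*

*Proof.* Let $L$ be the longest side length of $I$ and $a_j$ the left endpoint of its $j$-th side. Define
$$\ell_j(y,\gamma)=\int_{a_j}^{\gamma_j}V_j(y,\gamma^{j\leftarrow t})\,dt,\qquad\lambda_j=\varepsilon^{1-2^{1-h_j}}\in[\varepsilon^\theta,1].$$
Put $z=\gamma-\Gamma(P)$. Move from $\Gamma(P)$ to $\gamma$ by changing first coordinate $j$ and then the others. By (R1) and (R2),
$$\tfrac N2z_j^2-KL\sum_{i\to j}|z_i|\ \le\ \ell_j(P,\gamma)-\ell_j(P,\Gamma(P))\ \le\ \tfrac M2z_j^2+KL\sum_{i\to j}|z_i|.$$
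On an edge $i\to j$ we have $h_j\ge h_i+1$, hence $\lambda_j^2\le\varepsilon\lambda_i$. Therefore
$$KL\lambda_j|z_i|\le\frac N{4d}\lambda_iz_i^2+\frac{dK^2L^2}{N}\varepsilon.$$
Summed over all edges, this is at most $\frac N4\sum_i\lambda_iz_i^2+C_0\varepsilon$, where $C_0=d^3K^2L^2/N$.

Now take $\ell=\frac12+\kappa\sum_j\lambda_j\ell_j$, with $\kappa>0$ so small that $\kappa dL\sup\|V\|_\infty\le\frac12$ and $\kappa C_0\le1$. This loss satisfies (2). The left inequality in (2) shows that $\operatorname{reg}(P,\Gamma(P))\le\varepsilon$. It also shows that $\operatorname{reg}(P,\gamma)\le\beta$ implies $c\varepsilon^\theta\operatorname{err}(P,\gamma)^2\le2\beta$. ∎

For $\varepsilon=\beta$, the certified calibration error is $C\beta^{1/2^h}$.

## 5 Every Stage Squares the Rate

Throughout this section $\Gamma$ is non-degenerate. We write $p$ for $P_p$, $B_r$ for the open ball of radius $r$ around the origin, and $\nabla_x$ for the derivative in direction $x$. Define
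$$T(p)=\{x:\nabla_x\Gamma(p)=0\},\qquad T_s(p)=\{x:\nabla_x\Gamma_l(p)=0\text{ for all $l$ with }h_l<s\},$$
for $s\in\{1,2,\dots,\infty\}$. Directions in $T$ change no coordinate of $\Gamma$. Directions in $T_h$ change only the deepest ones.

The argument concerns the negative Bayes risk
$$G(p)=-\inf_{\gamma\in\mathcal R}\ell(p,\gamma).$$
It is convex, and each function $\operatorname{reg}(\cdot,\gamma)$ differs from it by an affine function. Low regret for calibrated forecasts makes $G$ nearly flat along $T$. Detecting errors requires $G$ to be curved along $T_h$. The next two lemmas, proved in Appendix A, show how much these demands conflict.

**Lemma 1 (Adapted Vector Fields).** *After shrinking and rescaling the chart, we may assume that $U=B_4$, that $\Gamma$ is a $C^2$ submersion on $U$, and that the following hold. All vector fields below are $C^1$, bounded, and have bounded derivatives.*

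- *(a) Let $p,p+x\in U$. If $x\in T(p)$, then $\Gamma(p+x)=\Gamma(p)$. If $x\in T_s(p)$, then $T_s(p+x)=T_s(p)$.*
- *(b) $T$ has an orthonormal basis of fields $\eta_1,\dots,\eta_{n-d}$ which depend on $p$ only through $\Gamma(p)$.*
- *(c) There are fields $\xi_j$ with $\nabla_{\xi_j}\Gamma_j=1$ and $T_s=T\oplus\operatorname{span}\{\xi_j:h_j\ge s\}$. On each edge $i\to j$ we have $|\nabla_{\xi_j}\Gamma_i|\le\rho$, where $\rho=0$ if $h<\infty$ and $\rho=K/N<1$ otherwise.*
- *(d) For each edge $i\to j$ there is a field $\zeta$ with values in $T$ such that $\nabla_x\zeta-(\nabla_x\Gamma_i)\,\xi_j\in T$ for all $x$.*

For a field $\xi$, define the second difference
$$\sigma^\xi_tG(p)=G(p)-2G(p+t\xi(p))+G(p+2t\xi(p)).$$

**Lemma 2 (Transfer of Flatness).** *Let $G\colon U\to\mathbb R$ be convex and let $e\ge0$ be continuous on $\overline B_2$. Suppose that*
$$G(p+x)-2G(p)+G(p-x)\le e(p+x)+e(p-x)\quad\text{whenever }x\in T(p),\ p\pm x\in B_2.\tag{3}$$
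*Let $\xi$ be a $C^1$ field with values in $T_h$. Then, for $1\le r<r+\delta\le2$ and $0<t\le c\delta$,*
$$\int_{B_r}\sigma_t^\xi G\ \le\ Ct^2\Big(\sup_{B_3}|G|\Big)^{1-\theta}\Big(\delta^{-4}\int_{B_{r+\delta}}e\Big)^{\theta}.\tag{4}$$
*The constants may depend on $\xi$, but not on $G,e,r,\delta,t$.*

To connect this with losses, fix a coordinate $j^*$ of depth $h$ and put $\sigma=\sigma_{5\alpha}^{\xi_{j^*}}G$. For small $\alpha$, this function is continuous and non-negative on $\overline B_2$.

**Lemma 3 (Regret and Second Differences).** *Let $\ell$ be $\alpha$-faithful with $\alpha\le c$.*

- *(a) For every $p\in U$ and $\omega>0$, some $\gamma$ has $\operatorname{err}(p,\gamma)\le\alpha$ and $\operatorname{reg}(p,\gamma)\le\omega$.*
- *(b) On $\overline B_2$ we have $\operatorname{reg}(p,\Gamma(p))\le\tau_\alpha(p)\le\sigma(p)$.*
- *(c) If $\operatorname{reg}(p,\Gamma(p))\le e(p)$ on $B_2$, then (3) holds.*

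*Proof.* (a) Take any forecast with regret at most $\omega$. If its error exceeds $\alpha$, faithfulness lets us replace it by $\Gamma(p)$.

(b) The first inequality is faithfulness. Put $p'=p+5\alpha\xi_{j^*}(p)$ and $p''=2p'-p$. Since $\nabla_{\xi_{j^*}}\Gamma_{j^*}=1$ and $\alpha$ is small, $\Gamma_{j^*}(p')-\Gamma_{j^*}(p)>2\alpha$. Take $\gamma$ as in (a) for $p'$. Then $\operatorname{err}(p,\gamma)>\alpha$, and
$$\operatorname{reg}(p,\gamma)=\sigma(p)+2\operatorname{reg}(p',\gamma)-\operatorname{reg}(p'',\gamma)\le\sigma(p)+2\omega.$$
Let $\omega\to0$.

(c) By Lemma 1(a), the forecast $\Gamma(p)$ is correct at $p$ and at $p\pm x$. The left side of (3) equals the same second difference of the non-negative function $\operatorname{reg}(\cdot,\Gamma(p))$. ∎

### 5.1 The Bridges are Optimal

**Proposition 2 (Optimal Trade-Off).** *Let $\Gamma$ be non-degenerate, of finite or infinite depth. Every $(\varepsilon,\beta,\alpha)$-bridge with $\alpha\le c$ satisfies*
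$$\beta\le C\alpha^2\varepsilon^\theta.$$
*Hence, for $0<\varepsilon\le\beta\le1$, the infimum of all $\alpha$ for which a bridge exists is within constant factors of*
$$\min\Big\{1,\ \varepsilon^{1/2^h}\sqrt{\beta/\varepsilon}\Big\}.$$
*If the graph has a directed cycle, there is no bridge below a fixed accuracy $\alpha$.*

*Proof.* By Lemma 3, $\sigma\ge\beta$ on $B_1$, and (3) holds with $e\equiv\varepsilon$. Apply Lemma 2 with $r=\delta=1$ and $|G|\le1$. For $h=\infty$, the resulting inequality and $\varepsilon\le\beta$ give $\alpha^2\ge1/C$.

For the matching upper bound, note that $\sqrt{\beta/\varepsilon^\theta}=\varepsilon^{1/2^h}\sqrt{\beta/\varepsilon}$ and use Proposition 1. A constant loss is a bridge with $\alpha=\operatorname{diam}I$, which covers the remaining cases. ∎

### 5.2 Faithfulness Alone Forces the Exponent

A bridge uses the same regret level at every distribution. One might try to do better by letting the regret of calibrated forecasts vary with the distribution. This does not help.

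**Proposition 3 (Optimal Detection Threshold).** *Let $\Gamma$ be non-degenerate with $h<\infty$, and let $\alpha\le c$.*

- *(a) Some $\alpha$-faithful loss has $\tau_\alpha(P)\ge c\,\alpha^{2^h}$ for all $P\in\mathcal P$.*
- *(b) Every $\alpha$-faithful loss has $\tau_\alpha(p)\le C\alpha^{2^h}$ on at least 99% of the volume of $B_1$.*

*For $h=\infty$, statement (b) holds with the bound $C\exp(-c/\sqrt\alpha)$.*

*Proof.* (a) In (2), choose $\varepsilon=(c\alpha^2/2)^{2^{h-1}}$, so that $c\varepsilon^\theta\alpha^2=2\varepsilon$. Every forecast with error above $\alpha$ then loses at least $\varepsilon$ against $\Gamma(P)$.

(b) By Lemma 3, inequality (3) holds with $e=\sigma$. Put $F(r)=\int_{B_r}\sigma$, so that $F(2)\le C$. Lemma 2 gives constants $c_1,C_1$ with
$$F(r)\le C_1\alpha^2\big(\delta^{-4}F(r+\delta)\big)^\theta\qquad\text{if }1\le r<r+\delta\le2\text{ and }\alpha\le c_1\delta.\tag{5}$$
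Let $m$ be the largest integer with $\alpha\le c_12^{-m}$. For $0\le k\le m$, put
$$a_k=\max\{1,\ F(2-2^{-k})/\alpha^{2^h}\}.$$
Since $2+\theta2^h=2^h$, inequality (5) gives $a_k\le C16^ka_{k+1}^\theta$ for $k<m$, with $C\ge1$. Hence
$$\log a_0\le\sum_{k\ge0}\theta^k\log(C16^k)+\theta^m\log a_m.$$
The choice of $m$ gives $\log a_m\le C(m+1)$. As $\theta<1$, the right side is bounded independently of $\alpha$. Thus $F(1)\le C\alpha^{2^h}$. Markov's inequality and $\tau_\alpha\le\sigma$ prove (b).

If $h=\infty$, take $\delta=(2C_1\alpha^2)^{1/4}$ in (5). Then $F(r)\le F(r+\delta)/2$, and we iterate this $\lfloor1/\delta\rfloor$ times. ∎

### 5.3 Feedback Makes Faithful Losses Blind

When every coordinate has a parent, the threshold is exactly zero.

**Proposition 4 (No Detection under Feedback).** *Let $\Gamma$ be non-degenerate and suppose that every coordinate has a parent. There is $\alpha_0>0$ such that every $\alpha_0$-faithful loss satisfies*
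$$\operatorname{reg}(p',\Gamma(p))=0\qquad\text{for all }p,p'\in B_{1/2}.$$
*In particular, some predictor has zero swap regret and calibration error at least $c$.*

*Proof.* All depths are infinite, so $T_h=\mathbb R^n$ and $\theta=1$. Let
$$S=\{p\in U:\Gamma(p)\in\Gamma(B_1)\}.$$
This set is open, because $\Gamma$ is a submersion.

*Step 1: the open set $\operatorname{conv}S$ contains $\overline B_1$.* Suppose that it misses a point $p$ of the unit sphere. Since $S\supset B_1$, the separating hyperplane is tangent to the sphere. So $\langle p,\cdot\rangle\le1$ on $S$. By Lemma 1(a) and continuity,
$$\langle p,\ q+a\nu(q)\rangle\le1\qquad\text{for all }q\in\overline B_1,\tag{6}$$
whenever $\nu$ is a continuous field with values in $T$ and $|a|$ is small. Taking $q=p$ shows that $p\perp T(p)$.

Choose $j$ to maximize $|\langle p,\xi_j(p)\rangle|$. The maximum is positive by Lemma 1(c). Take an edge $i\to j$, and use its field $\zeta$ in (6) with some small $a\ne0$. As a function of $q$ on the sphere, the left side is maximal at $q=p$. By Lemma 1(d), every $x\perp p$ therefore satisfies
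$$0=\langle p,\nabla_x\zeta\rangle=(\nabla_x\Gamma_i)\langle p,\xi_j\rangle.$$
So the gradient of $\Gamma_i$ at $p$ is a multiple of $p$. The choice of $j$ now gives $1=|\nabla_{\xi_i}\Gamma_i|\le|\nabla_{\xi_j}\Gamma_i|\le\rho$, a contradiction.

Consequently, for some $\delta\in(0,\frac13)$, the ball $B_{1+3\delta}$ lies in the convex hull of finitely many points of $S$.

*Step 2: for small $\alpha$, every $\alpha$-faithful loss has $G$ affine on $B_1$.* Otherwise there are $\alpha_k\to0$ and $\alpha_k$-faithful losses whose functions $G_k$ are not affine on $B_1$. Subtract a supporting affine function from $G_k$, and rescale $G_k$ and the regret by a common factor, so that
$$G_k\ge0,\qquad G_k(0)=0,\qquad\max_{\overline B_1}G_k=1.$$
The conclusions of Lemma 3 are unaffected. Write $\sigma_k$ for the corresponding function $\sigma$.

We first show that $G_k(p_2)$ stays bounded for each $p_2\in S$. Choose $p_1\in B_1$ with $\Gamma(p_1)=\Gamma(p_2)$, and put $\kappa=(1-|p_1|)/3$. By Lemma 3(a), there is $\gamma$ with $\operatorname{err}(p_2,\gamma)\le\alpha_k$ and $\operatorname{reg}(p_2,\gamma)\le1$. Since $\Gamma$ is an open map, for large $k$ we have $\gamma=\Gamma(p_3)$ for some $p_3$ with $|p_3-p_1|<\kappa$. For large $k$, Lemma 3(b) gives $\operatorname{reg}(p_3,\gamma)\le\sigma_k(p_3)\le2$.

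The affine function $\Lambda=G_k-\operatorname{reg}(\cdot,\gamma)$ is thus at most $1$ on $B_1$ and at least $-2$ at $p_3$. Its gradient has norm at most $3/\kappa$. Hence $G_k(p_2)\le\Lambda(p_2)+1\le2+15/\kappa$.

By Step 1 and convexity, the $G_k$ are uniformly bounded on $B_{1+3\delta}$, and hence uniformly Lipschitz on $B_{1+2\delta}$. A subsequence converges uniformly there to a convex $G_\infty$. Moreover, $\sigma_k\to0$ uniformly on $B_{1+\delta}$.

Choose a unit vector $\xi$ with $G_\infty(\xi)=1$. Apply Lemma 2 to $G_k$ with this constant field, $r=1$ and $e=\sigma_k$. In the limit, $\sigma_t^\xi G_\infty=0$ on $B_1$ for all small $t$. So $a\mapsto G_\infty(a\xi)$ is affine on $[-1,1]$. It is non-negative, vanishes at $0$ and equals $1$ at $1$, which is impossible.

*Step 3.* For small $\alpha_0$, Step 2 gives $\sigma=0$ on $B_{1/2}$. Let $p\in B_{1/2}$. The function $\operatorname{reg}(\cdot,\Gamma(p))$ is affine and non-negative on $B_1$, and it vanishes at $p$ by Lemma 3(b). Hence it vanishes on all of $B_1$. ∎

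## 6 When the Quadratic Rate Survives

We first show that every depth occurs. All properties in Examples 1 and 2 are nested expectations with $N=M=1$.

**Example 1 (Reservation Prices).** The property of Section 2 is regular on all distributions on $[0,1]$, with graph $1\to\dots\to d$ and $K=1$. At the uniform distribution, $0<\gamma_1<\dots<\gamma_d<1$. The functions
$$1,\qquad y,\qquad \max\{y,\gamma_j\},\qquad \mathbf 1\{y<\gamma_j\}\qquad(1\le j<d)$$
are linearly independent in $L^2[0,1]$, as one sees from their jumps and kinks.

As a chart, take the densities $1+\sum_{k\le n}p_k\varphi_k$ for small $p$, where the $\varphi_k$ are the non-constant Legendre polynomials on $[0,1]$. Then $V(P_p,\gamma)$ is a polynomial. Up to sign, the vectors $u_j$ and $u_{j+1,j}$ list the first $n$ Legendre coefficients of the non-constant functions above. For large $n$ they are linearly independent. The property is therefore non-degenerate, with rate $\alpha^{2^d}$.

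The same argument with $|y-\gamma_1|$ and $\operatorname{sign}(y-\gamma_1)$ gives rate $\alpha^4$ for the mean together with the mean absolute deviation.

**Example 2 (Value Functions).** Take any graph, with edge set $E$, and any discount factor $K\in(0,1)$. Let $\mathcal Y=\{0,1,\dots,d\}\cup E$. Define $\Gamma(P)\in[0,1]^d$ by the Bellman equations
$$\gamma_j=P(j)+K\sum_{i\to j}P\big((i,j)\big)\gamma_i.$$
Use the probabilities of the outcomes other than $0$ as a chart, with unit vectors $\mathbf e_y$. The vectors $u_j=-\mathbf e_j-K\sum_{i\to j}\gamma_i\mathbf e_{(i,j)}$ and $u_{ji}=-K\mathbf e_{(i,j)}$ form a basis. So every graph carries a non-degenerate property. A path gives rate $\alpha^{2^d}$ on $2d$ outcomes. A two-cycle satisfies Proposition 4 on five outcomes, however small $K$ is.

Non-degeneracy cannot be dropped. The counterexample comes from the second account of calibration in Derr et al., precise loss estimation.

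**Example 3 (Bayes Pairs).** Let $\Gamma_1$ be regular and real-valued, let $\ell_1$ be its integrated identification function, and let $\Gamma_2(P)=\ell_1(P,\Gamma_1(P))$. The loss $\frac12\gamma_2^2+(C-\gamma_2)\ell_1(y,\gamma_1)$ is of the type given by Frongillo and Kash (2021). For large $C$, its regret is
$$\tfrac12(\gamma_2-\Gamma_2(P))^2+(C-\gamma_2)\big(\ell_1(P,\gamma_1)-\Gamma_2(P)\big),$$
which is within constant factors of $\operatorname{err}(P,\gamma)^2$. Here the derivative of the second stage with respect to $\gamma_1$ is the first identification function, up to sign. So the edge $1\to2$ is degenerate.

When the first stage is the mean, we can classify all smooth second stages.

**Proposition 5 (Dichotomy for Mean-Conditioned Expectations).** *Let $\mathcal Y\subset\mathbb R$ be finite and $\mathcal P=\Delta(\mathcal Y)$. Let $g(y,\mu)$ be $C^2$ in $\mu\in[\min\mathcal Y,\max\mathcal Y]$. Suppose that $S_\mu=\operatorname{span}\{1,y,g(\cdot,\mu)\}\subset\mathbb R^{\mathcal Y}$ has dimension three for every $\mu$. Put*
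$$\Gamma(P)=\big(\mathbb E_PY,\ \mathbb E_P\,g(Y,\mathbb E_PY)\big).$$

- *(a) If $S_\mu$ does not depend on $\mu$, some loss has regret within constant factors of $\operatorname{err}^2$.*
- *(b) Otherwise $\Gamma$ is non-degenerate of depth two, and its rate is $\alpha^4$.*

*Proof.* (a) Write $g(y,\mu)=a(\mu)g_0(y)+b(\mu)y+b_0(\mu)$, with $C^2$ coefficients and $a$ nowhere zero. The map
$$\Psi(\mu,\nu)=\Big(\mu,\ \frac{\nu-b(\mu)\mu-b_0(\mu)}{a(\mu)}\Big)$$
is bi-Lipschitz on compact boxes, and $\Psi(\Gamma(P))=\mathbb E_P[(Y,g_0(Y))]$. Take a small multiple of $\|\Psi(\gamma)-(y,g_0(y))\|_2^2$.

(b) Suppose that $\partial_\mu g\in S_\mu$ at every interior $\mu$. Modulo $\operatorname{span}\{1,y\}$, the non-zero vector $g(\cdot,\mu)$ then has a derivative parallel to itself. Its direction is constant, and so is $S_\mu$, contrary to the assumption. Hence $1,y,g,\partial_\mu g$ are independent at some interior $\mu$. A small ball around a full-support distribution with this mean is a chart as in Definition 4. ∎

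Take $g=(y-\mu)^k$ and $|\mathcal Y|\ge4$. For $k\ge2$, this function agrees with an affine function at no more than three points, so the proposition applies. The variance falls under (a). Every $k\ge3$ falls under (b): a constant $S_\mu$ would contain all derivatives of $g$ in $\mu$, and hence the four independent functions $1,y,y^2,y^3$.

## 7 What about averages and groups?

Calibration error and swap regret are often averaged over forecasts and conditioned on groups. Let $\bar\alpha^2$ be the mean squared calibration error on a group, and let $\bar\beta$ be the mean swap regret on it. Averaging (2) gives
$$c\,\varepsilon^\theta\bar\alpha^2-\varepsilon\le\bar\beta\le C\bar\alpha^2+2\varepsilon.$$
The lower bounds are witnessed by constant predictors with $Y$ independent of $X$. For those, averaging and conditioning change nothing. The optimal rates are therefore the same.

## 8 Conclusion

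The quadratic equivalence between self-realization and swap regret is the case $h=1$ of a general law. Each further non-degenerate stage squares the rate, and a directed cycle rules out any bridge. Table 1 collects the examples.

| Property | Depth | Detection threshold |
|---|---|---|
| Regular real-valued property (Derr et al., 2025) | $1$ | $\alpha^2$ |
| Bayes pair, such as mean and variance | $2$, degenerate | $\alpha^2$ |
| Mean and $k$-th central moment, $k\ge3$ | $2$ | $\alpha^4$ |
| Mean and mean absolute deviation | $2$ | $\alpha^4$ |
| First $d$ reservation prices | $d$ | $\alpha^{2^d}$ |
| Value function on a cycle | $\infty$ | $0$ |

*Table 1: Order of the swap regret which certifies calibration error $\alpha$ under a faithful loss, for small $\alpha$.*

The results concern losses of the $\Gamma$-forecast itself. A forecaster may instead report a finer property, such as the full distribution, but swap regret then tests more than the calibration of $\Gamma$. Two questions remain open. We have not classified degenerate properties in general. For graphs with both a cycle and a parentless coordinate, we do not know whether the exponentially small threshold in Proposition 3 must be zero.

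For an auditor, inequality (1) offers the practical alternative. A staged forecast can be checked through its identification function, whose rate stays linear at every depth.

## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

Let $A_{jk}(p)=(\partial V_j/\partial\gamma_k)(p,\Gamma(p))$. By (R1) and (R2),
$$A_{jj}\ge N,\qquad\sum_{k\ne j}|A_{jk}|\le K,$$
and an off-diagonal entry $A_{jk}$ vanishes unless $k\to j$. If $h<\infty$, then $A$ is lower triangular when the coordinates are sorted by depth. If $h=\infty$, then $A$ is strictly diagonally dominant. In both cases $W=A^{-1}$ exists.

By (1), $\Gamma(p)$ is the only zero of $V(p,\cdot)$. The implicit function theorem shows that $\Gamma$ is $C^2$, with
$$\sum_kA_{lk}\nabla_x\Gamma_k=-\langle u_l(\Gamma(p)),x\rangle.\tag{7}$$
It is a submersion, since the $u_l$ are independent.

For each edge $i\to j$, let $S_{ij}(\gamma)$ be the span in Definition 4. Its dimension is lower semicontinuous. Choose a point of the open set $\Gamma(U)$ at which the sum of these dimensions is maximal. Near that point, each dimension is constant. Projecting $u_{ji}$ onto $S_{ij}^\perp$ and rescaling gives a $C^1$ map $v_{ij}$ with
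$$v_{ij}\perp S_{ij},\qquad\langle u_{ji},v_{ij}\rangle=1.$$
Near the same point, $\{u_1,\dots,u_d\}^\perp$ has a $C^1$ orthonormal basis. Shrink the chart to a ball whose closure is mapped into this neighborhood, and rescale it to $B_4$. By (7), the basis gives (b).

*(a)* Let $J$ be either $\{1,\dots,d\}$ or $\{l:h_l<s\}$. This set contains the parents of its members. Hence $A$ is block triangular with an invertible $J$-block. By (7), the conditions $\nabla_x\Gamma_l=0$ for all $l\in J$ are equivalent to $\langle u_l,x\rangle=0$ for all $l\in J$.

For such an $x$, we have $V_l(p+x,\Gamma(p))=0$ for all $l\in J$. Inequality (1), with induction on the depth or with (R3), gives $\Gamma_l(p+x)=\Gamma_l(p)$ for $l\in J$. For $l\in J$, the vector $u_l$ depends only on the coordinates in $J$. So it is also the same at $p$ and $p+x$.

*(c)* If $h<\infty$, triangularity gives $W_{jj}\ne0$, and $W_{ij}=0$ on each edge $i\to j$. If $h=\infty$, the $j$-th column $w$ of $W$ satisfies $(Aw)_i=0$ for $i\ne j$. Hence $|w_i|\le(K/N)\|w\|_\infty$ for $i\ne j$, which forces $\|w\|_\infty=|w_j|$. In both cases $W_{jj}\neq0$, and $|W_{ij}|\le\rho|W_{jj}|$ on each edge.

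Using the dual basis of $u_1,\dots,u_d$, choose $\xi_j$ with
$$\langle u_l,\xi_j\rangle=-\mathbf 1\{l=j\}/W_{jj}.$$
Then (7) gives $\nabla_{\xi_j}\Gamma_i=W_{ij}/W_{jj}$. The decomposition of $T_s$ follows from its description in the proof of (a).

*(d)* Put $\zeta(p)=v_{ij}(\Gamma(p))/W_{jj}(p)$. Differentiating $\langle u_l(\Gamma(p)),\zeta(p)\rangle=0$ gives
$$\langle u_l,\nabla_x\zeta\rangle=-\sum_k(\nabla_x\Gamma_k)\langle u_{lk},\zeta\rangle=-\frac{\mathbf 1\{l=j\}}{W_{jj}}\nabla_x\Gamma_i=\big\langle u_l,(\nabla_x\Gamma_i)\xi_j\big\rangle$$
for every $l$. This is (d). ∎

### Proof of Lemma 2

Convolution gives smooth convex functions which converge to $G$ uniformly on $B_3$. An approximation within $\omega$ satisfies (3) with $e+2\omega$. Both sides of (4) pass to the limit, so we may assume that $G$ is smooth.

Let $Q$ be its Hessian, a positive semidefinite bilinear form. Let $q(p)$ and $q_s(p)$ be the traces of $Q$ on $T(p)$ and on $T_s(p)$. Take a smooth cutoff $0\le\chi\le1$ which equals $1$ on $B_{r+\delta/4}$, is supported in $B_{r+\delta/2}$, and has $|\nabla\chi|\le C/\delta$. Put
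$$w_s=\int\chi^2q_s,\qquad m_j=\int\chi^2Q(\xi_j,\xi_j),\qquad \mathcal E=\delta^{-2}\int_{B_{r+\delta/2}}q.$$

*Step 1: curvature along level sets.* Let $\eta$ be one of the fields in Lemma 1(b), and put $\Phi_a(p)=p+a\eta(p)$. Let $b=c\delta$ with $c\le\frac14$ small. For $|a|\le b$, the map $\Phi_a$ is injective on $B_2$, with Jacobian determinant in $[\frac12,2]$.

By Lemma 1(a) and (b), $\eta\circ\Phi_a=\eta$, so $\Phi_{-a}$ inverts $\Phi_a$. Hence
$$B_{r+\delta/2}\subset\Phi_a(B_{r+3\delta/4})\subset B_{r+\delta}.$$
For $p\in B_{r+3\delta/4}$, Taylor's formula and (3) give
$$\int_{-b}^b(b-|a|)\,Q(\eta,\eta)(\Phi_a(p))\,da\le e(\Phi_b(p))+e(\Phi_{-b}(p)).$$
Integrate over these $p$ and change variables. This yields $\frac{b^2}2\int_{B_{r+\delta/2}}Q(\eta,\eta)\le4\int_{B_{r+\delta}}e$. Summing over the basis, we obtain
$$\mathcal E\le C\delta^{-4}\int_{B_{r+\delta}}e.\tag{8}$$

*Step 2: passing along one edge.* If $h<\infty$, let $1\le s<h$. If $h=\infty$, let $s=\infty$ and read $s+1$ as $\infty$. We claim that
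$$w_{s+1}\le C\sqrt{w_s\mathcal E}.\tag{9}$$

Each $j$ with $h_j\ge s+1$ has a parent $i$ with $h_i\ge s$. Let $\zeta$ be the field of this edge. Both $\xi_i$ and $\xi_j$ lie in $T_s$. So does their bracket $[\xi_i,\xi_j]=\nabla_{\xi_i}\xi_j-\nabla_{\xi_j}\xi_i$, because it annihilates every $C^2$ function which both fields annihilate.

The third derivative of $G$ is symmetric, so it cancels in the product rule:
$$\nabla_{\xi_i}\big(Q(\xi_j,\zeta)\big)-\nabla_{\xi_j}\big(Q(\xi_i,\zeta)\big)=Q([\xi_i,\xi_j],\zeta)+Q(\xi_j,\nabla_{\xi_i}\zeta)-Q(\xi_i,\nabla_{\xi_j}\zeta).$$
By Lemma 1(c) and (d), $\nabla_{\xi_i}\zeta=\xi_j+\nu$ and $\nabla_{\xi_j}\zeta=(\nabla_{\xi_j}\Gamma_i)\xi_j+\nu'$, with bounded $\nu,\nu'\in T$. Therefore
$$\begin{aligned}
Q(\xi_j,\xi_j)-(\nabla_{\xi_j}\Gamma_i)\,Q(\xi_i,\xi_j)={}&\nabla_{\xi_i}\big(Q(\xi_j,\zeta)\big)-\nabla_{\xi_j}\big(Q(\xi_i,\zeta)\big)\\
&-Q([\xi_i,\xi_j],\zeta)-Q(\xi_j,\nu)+Q(\xi_i,\nu').
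\end{aligned}$$

Each of the five values of $Q$ on the right pairs a bounded vector in $T_s$ with a bounded vector in $T$. Since $Q$ is positive semidefinite, each is at most $C\sqrt{q_sq}$ in absolute value.

Multiply by $\chi^2$ and integrate. Integrate the first two terms on the right by parts, using $|\operatorname{div}(\chi^2\xi_l)|\le C\chi/\delta$. The right side then contributes at most
$$C\delta^{-1}\int\chi\sqrt{q_sq}\le C\sqrt{w_s\mathcal E}.$$
With Lemma 1(c) and the Cauchy–Schwarz inequality,
$$m_j\le\rho\sqrt{m_im_j}+C\sqrt{w_s\mathcal E}.$$

If $h<\infty$, then $\rho=0$. If $h=\infty$, apply this to the $j$ of infinite depth with the largest $m_j$. Then $m_i\le m_j$, and the first term can be absorbed because $\rho<1$. In both cases, $m_j\le C\sqrt{w_s\mathcal E}$ for all $j$ with $h_j\ge s+1$.

By Lemma 1(c) and compactness, on $B_2$ we have
$$q_{s+1}\le C\Big(q+\sum_{h_j\ge s+1}Q(\xi_j,\xi_j)\Big).$$
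Finally, $\int\chi^2q\le\min\{w_s,\mathcal E\}\le\sqrt{w_s\mathcal E}$. This proves (9).

*Step 3: iteration.* Fix a smooth $\chi_0\ge0$ which equals $1$ on $B_2$ and is supported in $B_3$. Since $q_1$ is the Laplacian of $G$,
$$w_1\le\int\chi_0\,\Delta G=\int G\,\Delta\chi_0\le C\sup_{B_3}|G|.$$
If $h<\infty$, apply (9) a total of $h-1$ times. If $h=\infty$, then (9) gives $w_\infty\le C\mathcal E$ directly. In both cases,
$$w_h\le C\Big(\sup_{B_3}|G|\Big)^{1-\theta}\mathcal E^\theta.\tag{10}$$

*Step 4: second differences.* By Lemma 1(a), the vector $\xi(p)$ lies in $T_h(p+a\xi(p))$ for $0\le a\le2t$. Taylor's formula gives
$$\sigma^\xi_tG(p)\le Ct\int_0^{2t}q_h(p+a\xi(p))\,da.$$
For $t\le c\delta$, each map $p\mapsto p+a\xi(p)$ sends $B_r$ injectively into $B_{r+\delta/4}$, with Jacobian determinant at least $\frac12$. Hence $\int_{B_r}\sigma_t^\xi G\le Ct^2w_h$. Together with (8) and (10), this is (4). ∎
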